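# Bicriteria monotone affine vector variational inequalities with $n$ variables and $p\le n$ constraints have $\Theta(2^pn)$ solution components in the worst case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the connected components of the Pareto and weak Pareto solution sets of bicriteria monotone affine vector variational inequalities with $n$ variables and $p$ linear inequality constraints. For $p\ge1$ there are at most $2^{p-1}n+1$ components. For skew-symmetric problems with $p\ge2$ there are at most $2^{p-2}(n+1)+1$. Explicit examples show that both bounds are asymptotically exact when $p/n\to0$. A further construction shows that the maximum has order $2^pn$, with absolute constants, throughout the range $0\le p\le n$. This improves the lower estimate $\lfloor n/2\rfloor+p+1$ obtained for $p\le n/2$ in [V.T. Hieu, arXiv:1803.00198]. Without constraints, the maximum is exactly $\lfloor n/2\rfloor+1$ for skew-symmetric problems, and exactly $n+1$ for monotone problems with $n$ even.

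## 1 Introduction

Vector variational inequalities go back to Giannessi [3]. The monotone affine ones (monotone AVVIs) include the optimality conditions of linear fractional and convex quadratic vector optimization. Yen and Yao [16] proved that a disconnected solution set of a monotone AVVI has only unbounded components, and they asked how many components there can be.

The first result was extended to nonlinear monotone operators in [6]. Finiteness of the number of components was established by semi-algebraic methods (see [8]). For convex quadratic vector optimization, the weak Pareto solution set is now known to be connected [7].

The closest earlier work is that of Hieu [5], who studied the largest number $\chi(m,n,p)$ of components for problems with $m$ criteria, $n$ variables and $p$ constraints. The estimates given there are
$$\lfloor n/2\rfloor+p+1\le\chi(m,n,p)\le 2\cdot3^{2m+2n+3p+1}\qquad(m,n\ge2,\ p\le n/2).$$
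Hieu also proved the bound $n+1$ for nondegenerate, unconstrained, skew-symmetric bicriteria problems with $n$ even, and noted that no example attaining it was known.

We determine how far these estimates can be improved for two criteria. The order of growth is $2^pn$ whenever $p\le n$. For fixed $p$, the maximum divided by $n$ has the following limit as $n\to\infty$.

| | $p=0$ | $p=1$ | $p\ge2$ |
|---|---|---|---|
| monotone | $1$ | $1$ | $2^{p-1}$ |
| skew-symmetric | $1/2$ | $1$ | $2^{p-2}$ |

Hieu's bound $n+1$ is never attained in the class for which it was proved. For even $n$, it becomes exact if one drops skew-symmetry or allows one constraint. When $p$ is proportional to $n$, we find the order but not the leading constant.

Our upper estimates develop the idea of [5] of counting roots of a determinant. Our examples use Murty's matrix [14], a relative of the Klee–Minty cube [9] (see also [2]). In these classical parametric examples the matrix is fixed, and the solvable parameters form one interval. Here the matrix varies, and the solvable parameters split into many intervals.

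Section 2 fixes notation and recalls the tools. Section 3 contains the upper estimates and the constructions. Section 4 draws the conclusions for the maximal number of components.

## 2 Preliminaries

Let $K=\{x\in\mathbb R^n:Ax\ge b\}$ be nonempty, with $A\in\mathbb R^{p\times n}$, and let $F_i(x)=M_ix+q_i$ be $m$ affine operators. A point $x\in K$ is a *Pareto solution* if no $y\in K$ satisfies $\langle F_i(x),y-x\rangle\le0$ for all $i$ with at least one strict inequality. It is a *weak Pareto solution* if no $y\in K$ makes all these inequalities strict. The problem is *monotone* if each $F_i$ is monotone on $K$, and *skew-symmetric* if each $M_i$ is skew-symmetric. We write $\mathbf 1$ for a vector of ones.

In a monotone problem we may assume that each $M_i$ is positive semidefinite (not necessarily symmetric). Indeed, let $x^0\in K$ and let $\Pi$ be the orthogonal projector onto the span of $K-K$. Replacing $F_i(x)$ by $\Pi F_i(x^0+\Pi(x-x^0))$ achieves this without changing the solutions.

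**Theorem 2.1** (see [10, 12]). *The weak Pareto solution set is the union, over all $\xi\ge0$ with $\sum\xi_i=1$, of the solution sets of*
$$x\in K,\qquad\Big\langle\sum_i\xi_iF_i(x),\,y-x\Big\rangle\ge0\quad\forall y\in K.$$
*The Pareto solution set is the union over those $\xi$ with all $\xi_i>0$.*

For $m=2$ we number the criteria $0$ and $1$ and put $M_t=(1-t)M_0+tM_1$ and $q_t=(1-t)q_0+tq_1$. Let $S_t$ be the solution set of the scalar problem with operator $M_tx+q_t$. It is convex by monotonicity. We call $t$ *solvable* if $S_t\ne\emptyset$. The two solution sets are $\bigcup_{0<t<1}S_t$ and $\bigcup_{0\le t\le1}S_t$.

**Theorem 2.2.** *Consider the scalar problem with operator $Mx+q$.*

(a) *A point $x$ is a solution if and only if $Mx+q=A^T\lambda$ for some $\lambda$ such that $(Ax-b,\lambda)$ belongs to*
$$\Gamma:=\{(s,\lambda)\in\mathbb R^p_+\times\mathbb R^p_+:s^T\lambda=0\}.$$

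(b) *Let $M$ be positive semidefinite, $K=\mathbb R^{n-p}\times\mathbb R^p_+$ and $K^*=\{0\}\times\mathbb R^p_+$. There is no solution if and only if some $v\in K$ satisfies $-M^Tv\in K^*$ and $q^Tv<0$.*

Part (a) is [11, Theorem 5.3]. For (b), write each free variable as a difference of nonnegative ones. Then apply Farkas' lemma and the fact that a feasible linear complementarity problem with a positive semidefinite matrix is solvable [1, Theorem 3.1.2].

**Lemma 2.3.** *Suppose that $(0,1)$ contains $N$ solvable values, with an unsolvable value between any two of them. Then the corresponding sets $S_t$ lie in $N$ different components of each solution set.*

*Proof.* If $S_\theta=\emptyset$, the closed sets $\bigcup_{t\in[0,\theta]}S_t$ and $\bigcup_{t\in[\theta,1]}S_t$ cover both solution sets. They are disjoint, because $\{t:x\in S_t\}$ is an interval for each $x$. ∎

In constructions we let $t$ range over $\mathbb R$, since a large compact interval can be rescaled to $[0,1]$. Adding a variable that does not occur in the problem, or adding the constraint $0\ge-1$, does not change the number of components.

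For upper estimates we use the following notation. Take any $N$ components of either solution set. Since the $S_t$ are convex, there are solvable values $t_1<\dots<t_N$ whose sets $S_{t_j}$ lie in these components, one in each. In the Pareto case we take them in $(0,1)$. Put $I_j=[t_j,t_{j+1}]$. Then
$$\text{no connected subset of }\textstyle\bigcup_{t\in I_j}S_t\text{ meets both }S_{t_j}\text{ and }S_{t_{j+1}}.\tag{1}$$

## 3 Bicriteria monotone affine vector variational inequalities

Throughout this section $m=2$. Every statement about components applies to both solution sets.

### 3.1 Unconstrained problems

We first show that the example with $n/2+1$ components in [5, Theorem 3.2] is extremal in its class.

**Theorem 3.1.** *An unconstrained skew-symmetric problem has at most $\lfloor n/2\rfloor+1$ components.*

*Proof.* Put
$$\hat M_t=\begin{pmatrix}M_t&q_t\\-q_t^T&0\end{pmatrix}.\tag{2}$$
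By skew-symmetry, $x\in S_t$ if and only if $(x,1)\in\ker\hat M_t$. Let $2r$ be the largest rank of $\hat M_t$ on $[0,1]$. If no solvable value has this rank, all $t_j$ are roots of a nonzero principal Pfaffian of order $2r$. Then $N\le r\le\lfloor n/2\rfloor+1$.

Otherwise $M_t$ itself has rank $2r$ at some $t$. Choose $\alpha\subset\{1,\dots,n\}$ of size $2r$ for which the principal Pfaffian $P(t)$ of $M_t$ is not identically zero. The signed principal Pfaffians of order $2r$ on the indices $\alpha\cup\{n+1\}$, padded with zeros, form a polynomial vector $(X(t),P(t))$ annihilated by the rows of $\hat M_t$ in $\alpha$. These rows span the row space when $P(t)\ne0$. Hence the rational function $X/P$ takes its value in $S_t$ except at its poles.

Call $t$ *good* if $S$ has a continuous selection near $t$. Every value that is not a pole is good. So is every solvable value of rank $2r$, because the kernel varies continuously there. By (1) and the convexity of the $S_t$, each $I_j$ contains a value that is not good. It is a pole, hence a root of $P$.

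If such a value lies in two intervals, it is solvable, so its rank is below $2r$. Then $X$ vanishes at this pole, and the root of $P$ is multiple. Therefore $N-1\le\deg P\le r\le n/2$. ∎

Without skew-symmetry, the number of components can nearly double.

**Theorem 3.2.** *For each even $n\ge2$ there is an unconstrained monotone problem with $n+1$ components.*

*Proof.* Let $n=2k$ and $0<r_1<\dots<r_k<1$. On the pair of variables $(x_j,y_j)$, $j=1,\dots,k$, take the operator
$$\big((t-r_j)(y_j-1),\ \ y_j-(t-r_j)x_j\big).$$
Its matrix has symmetric part $\operatorname{diag}(0,1)$.

For $t\notin\{r_1,\dots,r_k\}$ the only solution is $y=\mathbf 1$, $x_j=1/(t-r_j)$. Since $t=r_1+1/x_1$, these points form a curve with $k+1$ components. For $t=r_j$ the solutions form a line on which $y_j=0$ and $y_i=1$ for $i\ne j$. The vector $y$ takes finitely many values on the solution set, so it is constant on each component. Thus the $k$ lines are $k$ further components. ∎

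### 3.2 Constrained problems: upper estimates

Define the affine set
$$L_t=\{(Ax-b,\lambda):M_tx+q_t=A^T\lambda\}\subset\mathbb R^{2p},$$
and call $x$ a *lift* of the corresponding point. By Theorem 2.2(a), $S_t$ consists of the lifts of the points of $L_t\cap\Gamma$. Monotonicity gives
$$(s-s')^T(\lambda-\lambda')\ge0\qquad\text{for }(s,\lambda),(s',\lambda')\in L_t.\tag{3}$$
So $s^T\lambda$ is a convex function on $L_t$, and $L_t\cap\Gamma$ is convex.

Following Minty [13], we parametrize $L_t$ by $y=s+\lambda$. Put $G_t=M_t+A^TA$ and $Z_t=\ker M_t\cap\ker A$. Positive semidefiniteness gives $\ker G_t=\ker G_t^T=Z_t$. Thus the range of $G_t$ is $Z_t^\perp$, which contains the range of $A^T$. The lifts of points with $s+\lambda=y$ are the solutions of
$$G_tx=A^T(y+b)-q_t.$$
Hence $L_t\neq\emptyset$ if and only if $q_t\perp Z_t$. In that case $L_t$ has exactly one point $\omega(t,y)$ with $s+\lambda=y$, for each $y\in\mathbb R^p$. We then write $\bar L_t$ for the linear span of $L_t\times\{1\}$.

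The first lemma counts roots while setting aside those at which lifts may be discontinuous.

**Lemma 3.3.** *Suppose that $L_t\ne\emptyset$ for more than $n$ values $t\in[0,1]$, including $t_1,\dots,t_N$. There is a finite set $\Sigma\subset[0,1]$ with the following properties.*

(a) *For $t\notin\Sigma$ the set $L_t$ is nonempty, and $\omega(t,y)$ has a lift $x(t,y)$ that is continuous in $(t,y)$.*

(b) *Let $a$ be the number of intervals $I_j$ meeting $\Sigma$. For each linear subspace $Y\subset\mathbb R^{2p+1}$, the function $d(t)=\dim(\bar L_t\cap Y)$ on $[0,1]\setminus\Sigma$ satisfies*
$$\sum_t\big(d(t)-\min d\big)\le n-a.$$

*Proof.* Let $r$ be the largest rank of $G_t$ on $[0,1]$. The minors of order $r+1$ of $[G_t\ \,q_t]$ have degree at most $n$ and more than $n$ zeros, so they vanish identically. Hence $L_t\ne\emptyset$ whenever $G_t$ has rank $r$.

Let the columns of $U\in\mathbb R^{n\times r}$ span a complement of $Z_t$ at one such value. Let $\Sigma$ be the set of $t$ for which the range of $U$ contains a nonzero vector of $Z_t$. For $t\notin\Sigma$ we have $\mathbb R^n=\operatorname{range}U\oplus Z_t$. Then $U^T$ is injective on $Z_t^\perp$, and $U^TG_tU$ is invertible. Thus $\Sigma$ is the zero set in $[0,1]$ of the nonzero polynomial $\det U^TG_tU$, and (a) holds with
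$$x(t,y)=U(U^TG_tU)^{-1}U^T\big(A^T(y+b)-q_t\big).\tag{4}$$

For $t\notin\Sigma$, the space $\bar L_t\cap Y$ is isomorphic to the space of solutions $(u,y,\tau)$ of
$$U^T\big(G_tUu-A^Ty+\tau(q_t-A^Tb)\big)=0,\qquad(AUu-\tau b,\ y-AUu+\tau b,\ \tau)\in Y.$$
Only the first $r$ rows of this linear system depend on $t$. At a value minimizing $d$, extend the invertible block $U^TG_tU$ to a nonsingular square submatrix of maximal size. Its determinant $P(t)$ is a nonzero polynomial of degree at most $n$. At each $t\notin\Sigma$ the submatrix has corank at least $d(t)-\min d$, so $P$ vanishes to at least this order.

It remains to find $a$ roots of $P$ in $\Sigma$, counted with multiplicity. Let $t^*\in\Sigma$. A change of basis in the range of $U$ multiplies $P$ by a nonzero constant, so we may assume that the first column $v$ of $U$ lies in $Z_{t^*}$. The first column of the submatrix then vanishes at $t^*$, and $P(t^*)=0$.

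If $t^*$ lies in two intervals, it is one of the $t_j$ and belongs to $(0,1)$. Then $q_{t^*}\perp v$, so the first row also vanishes at $t^*$. The corner entry $v^TG_tv$ is affine in $t$, nonnegative on $[0,1]$ and zero at $t^*$. It is therefore identically zero, and $(t-t^*)^2$ divides $P$. ∎

Call $I_j$ *regular* if the following conditions hold:

- the set $\{(t,\omega):t\in I_j,\ \omega\in L_t\}$ is closed;
- the set $D_j=\{t\in I_j:L_t\ne\emptyset\}$ is open in $I_j$;
- $\omega(t,y)$ has a continuous lift $x(t,y)$ on $D_j\times\mathbb R^p$.

Let $p\ge1$ and $h(s,\lambda)=\mathbf 1^T(s+\lambda)$. For $\varepsilon\in\mathbb R^{2p}$, $R\in\mathbb R$ and $\alpha\subset\{1,\dots,p\}$, put
$$Y_\alpha=\{(s,\lambda):s_i=0\ (i\in\alpha),\ \lambda_i=0\ (i\notin\alpha),\ h(s,\lambda)=R\}-\varepsilon.$$
This affine set has dimension $p-1$.

**Lemma 3.4.** *For all $(\varepsilon,R)$ in some nonempty open set, the interior of every regular $I_j$ contains two values $t$ at which $L_t$ meets $\bigcup_\alpha Y_\alpha$.*

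*Proof.* Choose $\omega_j\in L_{t_j}\cap\Gamma$ and $R_0>2\max_jh(\omega_j)+1$. Let $R_0<R<R_0+1$, and let $\Gamma_0$ be the compact set $\{\omega\in\Gamma:h(\omega)\le R_0+1\}$. Fix a regular interval $I_j$.

**Claim 1.** *There are $t'\le t''$ in $I_j$ such that $[t_j,t']\cup[t'',t_{j+1}]\subset D_j$ and neither $L_{t'}$ nor $L_{t''}$ meets $\Gamma_0$.*

The set $C=\{(t,\omega):t\in I_j,\ \omega\in L_t\cap\Gamma_0\}$ is compact, so its projection $T$ to $I_j$ is closed. If $D_j\ne I_j$, take $t'$ slightly below the least point of $I_j\setminus D_j$ and $t''$ slightly above the greatest.

If $D_j=I_j$, take any $t'=t''$ in $I_j\setminus T$. Such a value exists. Otherwise $C$ would be a compact set with nonempty convex fibres over an interval, hence connected. Its image under $(t,s,\lambda)\mapsto x(t,s+\lambda)$ would contradict (1). This proves Claim 1.

Take $\varepsilon\in(\delta,2\delta)^{2p}$. Here $0<\delta<1/(4p)$ is so small that $L_{t'}+\varepsilon$ and $L_{t''}+\varepsilon$ still miss $\Gamma_0$, for every regular interval.

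**Claim 2.** *For some $t\in(t_j,t')$, the set $(L_t+\varepsilon)\cap\Gamma$ contains a point with $h=R$.*

For $t\in D_j$, describe $L_t+\varepsilon$ by an equation $s-\lambda=\Phi_t(s+\lambda)$. The map $\Phi$ is jointly continuous, and $\Phi_t$ is nonexpansive by (3). With $|u|$ denoting the componentwise absolute value, consider
$$u=\gamma\,\Phi_t(|u|),\qquad0<\gamma\le1.\tag{5}$$
For $\gamma=1$, its solutions correspond to the points $(u^+,u^-)$ of $(L_t+\varepsilon)\cap\Gamma$, and $h=\|u\|_1$. For $\gamma<1$, the contraction principle gives a unique solution $u_\gamma(t)$, continuous in $t$.

Let $u$ solve (5) at $t=t_j$. The point $(s,\lambda)\in L_{t_j}+\varepsilon$ with $s+\lambda=|u|$ and $s-\lambda=u/\gamma$ satisfies $s^T\lambda\le0$. Compare it with $(s^*,\lambda^*)=\omega_j+\varepsilon$, whose entries exceed $\delta$. By (3),
$$\Big(\delta-\frac{1-\gamma}{2\gamma}\|s^*-\lambda^*\|_\infty\Big)\|u\|_1\le s^T\lambda^*+\lambda^Ts^*\le (s^*)^T\lambda^*\le\delta\big(2h(\omega_j)+1\big).$$
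Hence $\|u\|_1<R$ if $\gamma$ equals $1$ or is close to $1$.

On the other hand, $\|u_\gamma(t')\|_1>R$ for $\gamma$ close to $1$, since otherwise a limit point would give a point of $(L_{t'}+\varepsilon)\cap\Gamma_0$. So $\|u_\gamma(t)\|_1=R$ for some $t\in[t_j,t']$. Letting $\gamma\to1$ along a subsequence, we get a solution of (5) with $\gamma=1$ and $\|u\|_1=R$. By the above, its parameter is neither $t_j$ nor $t'$. This proves Claim 2.

The same argument applies on $(t'',t_{j+1})$. Every point of $\Gamma$ with $h=R$ lies in some $Y_\alpha+\varepsilon$, so the lemma follows. ∎

**Theorem 3.5.** *A monotone problem with $p\ge1$ constraints has at most $2^{p-1}n+1$ components. An unconstrained one has at most $n+1$.*

*Proof.* The second assertion follows from the first by adding the constraint $0\ge-1$. For the first, we may assume $N>n$ and apply Lemma 3.3. The $N-1-a$ intervals missing $\Sigma$ are regular.

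Let $d_\alpha(t)$ be the dimension of the intersection of $\bar L_t$ with the span of $Y_\alpha\times\{1\}$. Let $d^0_\alpha(t)$ be the dimension of the part of this intersection with last coordinate zero. The function $d_\alpha^0$ does not depend on $(\varepsilon,R)$, and
$$d_\alpha(t)-d_\alpha^0(t)=\begin{cases}1&\text{if }L_t\cap Y_\alpha\ne\emptyset,\\0&\text{otherwise.}\end{cases}\tag{6}$$

Let $t_\alpha\notin\Sigma$ minimize $d_\alpha^0$. The set $L_{t_\alpha}$ has dimension $p$, while $Y_\alpha$ prescribes the values of $p+1$ independent linear forms. So they meet only for $(\varepsilon,R)$ in a proper affine subspace. Choose $(\varepsilon,R)$ as in Lemma 3.4 and outside these $2^p$ subspaces.

Then $\min d_\alpha=\min d_\alpha^0$. By (6) and Lemma 3.3(b), $L_t$ meets $Y_\alpha$ for at most $n-a$ values $t\notin\Sigma$. Lemma 3.4 now gives
$$2(N-1-a)\le2^p(n-a).$$
As $p\ge1$, this implies $N-1\le2^{p-1}n$. ∎

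For skew-symmetric problems, a parity argument halves the leading term.

**Theorem 3.6.** *A skew-symmetric problem with $p\ge2$ constraints has at most $2^{p-2}(n+1)+1$ components.*

*Proof.* Assume $N>n$ and choose $(\varepsilon,R)$ as in the preceding proof. In particular, $L_t$ meets each $Y_\alpha$ for only finitely many $t$.

We homogenize in the manner of Goldman and Tucker [4]. Take the matrix $\hat M_t$ from (2), the constraint matrix $\left(\begin{smallmatrix}A&-b\\0&1\end{smallmatrix}\right)$, and zero constant terms. The analogue of $L_t$ for these data is
$$\hat L_t=\{(s,\tau,\lambda,\kappa):s=Ax-\tau b,\ M_tx+\tau q_t=A^T\lambda,\ \kappa=b^T\lambda-q_t^Tx\text{ for some }x\}.$$
It is a linear space of dimension $p+1$ on which $Q=s^T\lambda+\tau\kappa$ vanishes. Moreover,
$$(s,\lambda)\in L_t\iff(s,1,\lambda,-s^T\lambda)\in\hat L_t.\tag{7}$$
Lemma 3.3, applied to these data, gives a finite set $\hat\Sigma$ meeting $\hat a$ of the intervals. For every subspace $Y$, the function $d(t)=\dim(\hat L_t\cap Y)$ on $[0,1]\setminus\hat\Sigma$ satisfies
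$$\sum_t\big(d(t)-\min d\big)\le n+1-\hat a.\tag{8}$$

**Claim 1.** *Every $I_j$ missing $\hat\Sigma$ is regular.*

Closedness follows from (7) and the continuity of $\hat L_t$. By (4), the lift $(x,\tau)$ is linear in $(y,y_0)=(s+\lambda,\tau+\kappa)$, with coefficients continuous in $t$. Let $\nu(t)$ be the coefficient of $y_0$ in $\tau$. Where $\nu(t)\ne0$, solving $\tau=1$ for $y_0$ gives a continuous lift of $\omega(t,y)$.

If $\nu(t)=0$, the point with $(y,y_0)=(0,1)$ has $\tau=0$, $\kappa=1$ and $s=-\lambda$. Since $Q=0$, it equals $(0,0,0,1)$. Then $Q$ can vanish on all of $\hat L_t$ only if $\tau$ does, so $L_t=\emptyset$. Thus $D_j=\{t\in I_j:\nu(t)\ne0\}$, which proves Claim 1.

**Claim 2.** *Each $Y_\alpha$ meets $L_t$ for at most $(n+1-\hat a)/2$ values $t\notin\hat\Sigma$.*

On $Y_\alpha$, one factor of each product $s_i\lambda_i$ is constant, so $s^T\lambda$ is affine. The points $(s,1,\lambda,-s^T\lambda)$ with $(s,\lambda)\in Y_\alpha$ therefore span a $p$-dimensional space $W$ on which $Q=0$.

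Any subspace on which $Q=0$ is the graph of an isometry $(s+\lambda,\tau+\kappa)\mapsto(s-\lambda,\tau-\kappa)$. For $\hat L_t$ this is an orthogonal matrix $O_t$, continuous off $\hat\Sigma$. For $W$ it is defined on a hyperplane and has two orthogonal extensions $O^\pm$, with determinants $\pm1$. Put
$$d(t)=\dim(\hat L_t\cap W),\qquad d^\pm(t)=\dim\ker(O_t-O^\pm).$$
Then $d\le d^\pm\le d+1$. Counting the eigenvalues of $O_t^TO^\pm$ gives
$$(-1)^{p+1-d^\pm(t)}=\pm\det O_t.$$
So $\{d^+,d^-\}=\{d,d+1\}$ at each $t$, and the parities of $d^\pm$ are locally constant.

By (8), each of these three functions equals its minimum at all but finitely many $t$. Hence one of $d^\pm$, call it $d^*$, has the same minimum as $d$, and $d^*-\min d^*$ is everywhere even.

By (7), the analogue of (6) holds for $d$ and $d^0(t)=\dim(\hat L_t\cap W\cap\{\tau=0\})$. Since $L_t$ meets $Y_\alpha$ only finitely often, (8) gives $\min d=\min d^0$. At a meeting value we thus have $d^*(t)\ge d(t)>\min d^*$, so $d^*(t)-\min d^*\ge2$. Claim 2 follows from (8).

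The two claims and Lemma 3.4 yield
$$2(N-1-\hat a)\le2^{p-1}(n+1-\hat a).$$
As $p\ge2$, this implies $N-1\le2^{p-2}(n+1)$. ∎

### 3.3 Constrained problems: lower estimates

The example in [5, Theorem 3.3] reaches $n+1$ components with $n/2$ constraints. The following variant merges them into one.

**Theorem 3.7.** *For each even $n\ge2$ there is a skew-symmetric problem with one constraint and $n+1$ components.*

*Proof.* In the notation of the proof of Theorem 3.2, take the operators
$$\big((t-r_j)y_j,\ \ 1-(t-r_j)x_j\big)$$
and the constraint $\sum y_j\ge-1$. The equations of Theorem 2.2(a) are $(t-r_j)y_j=0$ and $(t-r_j)x_j=1-\lambda$.

For $t\notin\{r_1,\dots,r_k\}$ we get $y=0$, $\lambda=0$ and $x_j=1/(t-r_j)$. For $t=r_j$ we get $\lambda=1$ and a line on which $y_j=-1$ and $y_i=0$ for $i\ne j$. As before, there are $2k+1$ components. ∎

The remaining constructions use one model. Let $K$ and $K^*$ be as in Theorem 2.2(b), let $B$ be skew-symmetric, and let $\tau,\kappa\ge0$ with $\tau\kappa=0$. A *$(\tau,\kappa)$-certificate* for $Bx+q$ is a vector $v\in K$ such that
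$$Bv+\tau q\in K^*,\qquad q^Tv=-\kappa.$$
The second condition alone implies
$$v^T(Bv+\tau q)=0.\tag{9}$$
If $\tau>0$, then $v/\tau$ is a solution. If $\kappa>0$, there is no solution, by Theorem 2.2(b).

Let $c,\rho,\beta\in\mathbb R^p$, and let $H$ be a matrix such that $\rho\beta^T-H$ is skew-symmetric. For variables $(u_1,u_2,z)\in\mathbb R^2\times\mathbb R^p_+$, put
$$B(\theta)=\begin{pmatrix}0&-\theta&-c^T\\ \theta&0&-\rho^T\\ c&\rho&\rho\beta^T-H\end{pmatrix},\qquad e=\begin{pmatrix}0\\1\\ \beta\end{pmatrix}.\tag{10}$$

**Lemma 3.8.** *The vector $v=(1,u_2,z)$ is a $(\tau,\kappa)$-certificate for $B(\theta)x+e$ if and only if $u_2=-\kappa-\beta^Tz$, $\theta=\rho^Tz-\tau$, and*
$$(z,w)\in\Gamma,\qquad\text{where }w=c+\tau\beta-\kappa\rho-Hz.$$

*Proof.* The first equation says $e^Tv=-\kappa$. The second says that the second entry of $B(\theta)v+\tau e$ vanishes. Given these, the last $p$ entries form $w$, and by (9) the first entry is $-z^Tw$. ∎

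**Theorem 3.9.** *Let $p,k\ge1$ and $K=\mathbb R^{2k}\times\mathbb R^p_+$. There is a monotone problem on $K$ with at least $2^pk+1$ components, and a skew-symmetric one with at least $2^{p-1}k+1$.*

*Proof.* In (10) take $\rho=\beta=\mathbf 1$ and $c_i=2^{p-i+1}-1$. Let $H$ be Murty's matrix, with $1$ on the diagonal, $2$ above it and $0$ below it.

**Claim.** *Let $|\mu|\le1/2$. As $z$ ranges over the vectors with $(z,c+\mu\mathbf 1-Hz)\in\Gamma$, the sum $\mathbf 1^Tz$ takes exactly the values $j$ for even $j$ and $j+\mu$ for odd $j$, where $0\le j\le2^p-1$.*

Put $y_i=z_i+\dots+z_p$ and $y_{p+1}=c_{p+1}=0$. We show by downward induction that the conditions with indices $i,\dots,p$ allow for $y_i$ exactly the stated values with $0\le j\le c_i$. The $i$-th slack is $w_i=c_i+\mu-y_i-y_{i+1}$. Since $c_i=2c_{i+1}+1$, the induction hypothesis gives
$$z_i+w_i=c_i+\mu-2y_{i+1}\ge1-|\mu|>0.$$
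So both choices $z_i=0$ and $w_i=0$ are admissible. They give $y_i=y_{i+1}$ and $y_i=c_i+\mu-y_{i+1}$, respectively. As $c_i$ is odd, the claim follows.

Consider first the monotone operator
$$\big(B(\theta)+ee^T\big)x-(1,0,\dots,0)^T.\tag{11}$$
By Theorem 2.2(b), it has no solution if and only if $(B(\theta)-ee^T)v\in K^*$ for some $v\in K$ with first entry $1$. Multiplying by $v^T$ forces $e^Tv=0$, so these vectors are $(0,0)$-certificates, and conversely. By Lemma 3.8 and the claim, (11) is unsolvable exactly for $\theta=0,1,\dots,2^p-1$.

Consider next the skew-symmetric operator
$$B(\theta)x+e.\tag{12}$$
The choice $(\tau,\kappa)=(\frac12,0)$ shows that $\theta=-\frac12$ and $\theta=1,3,\dots,2^p-1$ are solvable. The choice $(0,\frac12)$ shows that $\theta=0,2,\dots,2^p-2$ are unsolvable.

We now make $\theta$ run through $\mathbb R$ exactly $k$ times. In both operators, $\theta$ occurs only in the term $\theta Ju$, where $u=(u_1,u_2)$ and $J=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. Introduce free variables $u^1,\dots,u^{k-1}\in\mathbb R^2$. Replace $\theta Ju$ by $tJu+\sum_lJu^l$, and let the rows belonging to $u^l$ be $Ju+(t-l)Ju^l$. The added terms are skew-symmetric and affine in $t$.

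For $t\notin\{1,\dots,k-1\}$, the new rows force $u^l=-u/(t-l)$. The problem then reduces to (11), respectively (12), with
$$\theta=t-\sum_{l=1}^{k-1}\frac1{t-l}.$$
This function increases from $-\infty$ to $+\infty$ on each of the $k$ intervals of its domain. So the first problem has $2^pk$ unsolvable values, and the second has $2^{p-1}k$, with solvable values before, between and after them. Lemma 2.3 completes the proof. ∎

**Remark 3.10.** The symmetric part of (11) has rank one. For $p\ge2$ and $p/n\to0$, a rank-one symmetric part is therefore enough to give asymptotically twice as many components as Theorem 3.6 allows for skew-symmetric problems.

### 3.4 Problems on the nonnegative orthant

The factor $k$ in Theorem 3.9 comes from free variables, so it is lost when $p$ is close to $n$. We recover it by letting different triples of constrained variables play the role of $(u_1,u_2)$ at different values of $t$.

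Call a square matrix $H$ *cubical* if its principal submatrices are nonsingular and some vector $c$ has the following property. For each index set $\alpha$, the solution $(z^\alpha,w^\alpha)$ of
$$w=c-Hz,\qquad w_i=0\ (i\in\alpha),\qquad z_i=0\ (i\notin\alpha)$$
satisfies $z_i>0$ for $i\in\alpha$ and $w_i>0$ for $i\notin\alpha$. This is a form of the condition used by Pang and Chandrasekaran [15].

The property is open, and it is preserved by positive multiples and by reordering the indices. The vector $c$ may be replaced by any positive multiple.

A block upper triangular matrix with cubical diagonal blocks is cubical. For two blocks with vectors $c^1,c^2$, take $c=(c^1,\delta c^2)$ with $\delta>0$ small. The solutions for the second block are multiplied by $\delta$, and those for the first change by $O(\delta)$. In particular, triangular matrices with positive diagonal are cubical.

**Theorem 3.11.** *If $n$ is a positive multiple of $3$, there is a skew-symmetric problem on $\mathbb R^n_+$ with at least $n2^n/48$ components.*

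*Proof.* Let $n=3k$. We may assume $k\ge2$, since the bound is below $1$ for $k=1$. Write $x=(x^1,\dots,x^k)$ with $x^l\in\mathbb R^3$, and put
$$g=\begin{pmatrix}1\\-1\\1\end{pmatrix},\quad f_1=\begin{pmatrix}1\\2\\1\end{pmatrix},\quad f_2=\begin{pmatrix}-1\\0\\1\end{pmatrix},\quad\Omega=\begin{pmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{pmatrix}.$$
The vectors $g,f_1,f_2$ are mutually orthogonal. Also $g^T\mathbf 1=1$, $\Omega\mathbf 1=0$ and $f_2^T\Omega f_1=2$.

The matrices $gg^T\pm\Omega$ are triangular with unit diagonal. So we can choose $\Lambda>1$ such that $gg^T+\mu\Omega$ is cubical whenever $\frac{\Lambda-1}{\Lambda+1}\le|\mu|\le1$. Put $r_l=\Lambda^l$, and define a skew-symmetric matrix $B^0_t$ by its blocks
$$(B_t^0)_{ll}=(t-r_l)\Omega,\qquad(B_t^0)_{li}=-(B_t^0)_{il}=(t+r_l)gg^T\quad(l>i).$$

For each $j$ and $\varepsilon>0$, define coordinates $x=E_{j,\varepsilon}(u_1,u_2,z)$ by
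$$x^j=\varepsilon^{-1}(u_1f_1+u_2f_2)+\zeta\mathbf 1,\qquad z=(x^1,\dots,x^{j-1},\zeta,x^{j+1},\dots,x^k)\in\mathbb R^{n-2}.$$

We attach to $j$ an instance of (10). Let $\beta$ have the blocks $\beta_l=g$ for $l\ne j$ and $\beta_j=1$. Let $\rho$ have the blocks $(r_j+r_l)\beta_l$. Let $C$ be the $(z,z)$ part of $E_{j,1}^TB^0_{r_j}E_{j,1}$, and put $H=\rho\beta^T-C$. Then $H$ is block upper triangular. Its diagonal blocks are the number $2r_j$ and the matrices
$$(r_j+r_l)gg^T+(r_l-r_j)\Omega\qquad(l\ne j).$$
Hence $H$ is cubical. Choose its vector $c$ so small that $|\beta^Tz^\alpha|<1$ for all $\alpha$. Define $W^j$ by
$$E_{j,1}^TW^jE_{j,1}=\begin{pmatrix}0&0&-c^T\\0&0&-\rho^T\\c&\rho&0\end{pmatrix}.$$
This skew-symmetric matrix vanishes outside its $j$-th block row and block column.

There is a skew-symmetric matrix $B_t^1$, affine in $t$ and with constant diagonal blocks, whose $j$-th block row and column at $t=r_j$ are those of $W^j$, for every $j$. Indeed, each off-diagonal block is prescribed at just two values of $t$. Our problem has the operator $B_tx+q$, where
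$$B_t=B_t^0+\varepsilon B_t^1,\qquad q=\big(g+\tfrac\varepsilon2f_2,\ \dots,\ g+\tfrac\varepsilon2f_2\big),$$
and $\varepsilon>0$ is small.

Fix $j$, substitute $t=r_j+\varepsilon^2\theta/2$, and put $\tilde B=E_{j,\varepsilon}^TB_tE_{j,\varepsilon}$ and $\tilde q=E_{j,\varepsilon}^Tq$.

**Claim 1.** *The entries of $\tilde B$ and $\tilde q$ are polynomials in $(\varepsilon,\theta)$. At $\varepsilon=0$ they are those of $B(\theta)$ and $e$ in the instance of (10) attached to $j$.*

In the $(u,u)$ part, $B_t^0$ contributes $\theta J$ and $B_t^1$ contributes zero. In the $(z,u)$ part, $B_t^0$ contributes zero because $g^Tf_i=0$ and $\Omega\mathbf 1=0$, while $\varepsilon B_t^1$ contributes $[c\ \,\rho]+O(\varepsilon^2)$. The $(z,z)$ part is $C+O(\varepsilon)$. Finally, $\tilde q=(0,1,\beta+O(\varepsilon))$. This proves Claim 1.

By Lemma 3.8, $v_\alpha=(1,-\beta^Tz^\alpha,z^\alpha)$ is a $(0,0)$-certificate of this instance at $\theta_\alpha=\rho^Tz^\alpha$.

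**Claim 2.** *The numbers $\theta_\alpha$ are distinct.*

If $\theta_\alpha=\theta_{\alpha'}=\theta$, skew-symmetry gives
$$0=v_\alpha^TB(\theta)v_{\alpha'}+v_{\alpha'}^TB(\theta)v_\alpha=(z^\alpha)^Tw^{\alpha'}+(z^{\alpha'})^Tw^\alpha.$$
Both terms are nonnegative, so both vanish. Thus $\alpha\subset\alpha'\subset\alpha$, which proves Claim 2.

**Claim 3.** *Let $\alpha$ contain the index of $\zeta$. For small $\varepsilon>0$, the problem on $\mathbb R^n_+$ has a solvable and an unsolvable value $t=r_j+\varepsilon^2\theta/2$, with $\theta\to\theta_\alpha$ as $\varepsilon\to0$ in both cases.*

Let $v=(1,u_2,z)$ with $z_i=0$ for $i\notin\alpha$. Require that $\tilde q^Tv=-\kappa$ and that the entries of $\tilde Bv+\tau\tilde q$ belonging to $u_2$ and to $\alpha$ vanish. This is a square system in $u_2$, $(z_i)_{i\in\alpha}$ and $\theta$. At $\varepsilon=\tau=\kappa=0$ it is linear and equivalent to
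$$u_2=-\beta^Tz,\qquad\theta=\rho^Tz,\qquad(c-Hz)_i=0\quad(i\in\alpha),$$
which is nonsingular. By the implicit function theorem, for small $(\varepsilon,\tau,\kappa)$ there is a solution near $(v_\alpha,\theta_\alpha)$. The strict inequalities for $z^\alpha$ and $w^\alpha$ persist, and so does $|u_2|<1$.

Take $(\tau,\kappa)=(\varepsilon,0)$ or $(0,\varepsilon)$. By (9), the first entry of $\tilde Bv+\tau\tilde q$ vanishes too. The vector $x=E_{j,\varepsilon}v$ is nonnegative, since $\zeta>0$ and $f_1+u_2f_2>0$. The $j$-th block of $B_tx+\tau q$ is orthogonal to the basis $f_1,f_2,\mathbf 1$, so it is zero. The other blocks are nonnegative. Thus $x$ is a $(\tau,\kappa)$-certificate on $\mathbb R^n_+$, which proves Claim 3.

There are $k2^{n-3}$ pairs $(j,\alpha)$ as in Claim 3. For small $\varepsilon$, Claims 2 and 3 give that many disjoint intervals of $t$, each containing a solvable and an unsolvable value. Select the two kinds alternately from left to right. Lemma 2.3 gives $k2^{n-4}=n2^n/48$ components. ∎

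**Remark 3.12.** The orthant has only $2^n$ faces. So, even when $K$ contains no line, the number of components can exceed the number of faces by an unbounded factor.

## 4 The maximal number of connected components

Let $\chi(m,n,p)$ be the largest number of components of the Pareto solution set of a monotone AVVI with $m$ criteria, $n\ge1$ variables and $p$ constraints. Let $\sigma(m,n,p)$ be the same maximum over skew-symmetric problems. All statements below also hold for weak Pareto solution sets, with the same proofs.

**Theorem 4.1.**

(a) *For all $n$, $\sigma(2,n,0)=\lfloor n/2\rfloor+1$. For even $n$,*
$$\chi(2,n,0)=\chi(2,n,1)=\sigma(2,n,1)=n+1.$$

(b) *For $1\le p\le n$,*
$$2^p\Big\lfloor\frac{n-p}2\Big\rfloor+1\le\chi(2,n,p)\le2^{p-1}n+1.$$

(c) *For $2\le p\le n$,*
$$2^{p-1}\Big\lfloor\frac{n-p}2\Big\rfloor+1\le\sigma(2,n,p)\le2^{p-2}(n+1)+1.$$

(d) *For $0\le p\le n$,*
$$\frac{2^pn}{640}\le\sigma(2,n,p)\le\chi(2,n,p)\le2^pn+1.$$

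*In both (b) and (c), the ratio of the two bounds tends to $1$ as $p/n\to0$.*

*Proof.* The upper estimates are Theorems 3.1, 3.5 and 3.6. For the lower estimates we add unused variables and redundant constraints where needed. Part (a) then follows from [5, Theorem 3.2] and Theorems 3.2 and 3.7. Parts (b) and (c) follow from Theorem 3.9 with $k=\lfloor(n-p)/2\rfloor$, the case $k=0$ being trivial.

The lower estimate in (d) is trivial for $n\le4$ and follows from (a) for $p=0$. Let $n\ge5$. If $1\le p\le n/2$, then $\lfloor(n-p)/2\rfloor\ge n/6$, and Theorem 3.9 gives at least $2^pn/12$ components. If $p>n/2$, then $p\ge3$ and $k=\lfloor p/3\rfloor\ge p/5>n/10$. Theorem 3.11 in dimension $3k\ge p-2$ gives at least $k2^{p-6}\ge2^pn/640$ components. ∎

Taking products gives a lower estimate for any number of criteria.

**Corollary 4.2.** *For $m\ge2$, $n\ge m-1$ and $0\le p\le n$,*
$$\chi(m,n,p)\ge\sigma(m,n,p)\ge2^p\left(\frac1{640}\Big\lfloor\frac n{m-1}\Big\rfloor\right)^{m-1}.$$

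*Proof.* Write $n=\sum_{i<m}n_i$ and $p=\sum_{i<m}p_i$ with $n_i\ge\lfloor n/(m-1)\rfloor$ and $0\le p_i\le n_i$. For each $i$, take the skew-symmetric family $F^i_t$ used for Theorem 4.1(d). It has at least $2^{p_i}n_i/640$ solvable values in $(0,1)$ that are separated by unsolvable ones. This includes the example from [5], which is unsolvable exactly at the roots of its determinant.

On the product of the constraint sets, consider the operator $\big(F^i_{m\xi_i}(x^i)\big)_{i<m}$. It is affine in $\xi$, so it is the scalarization of a skew-symmetric AVVI with $m$ criteria. Every choice of one selected value for each $i$ is realized by a positive weight vector. Project to the factors and apply Lemma 2.3 on $[0,m]$. This shows that different choices give different components. ∎

Two questions remain.

**Question 1.** Does $\chi(2,n,n)/(n2^n)$ converge, and if so, to what limit? Along multiples of $3$, its limit points lie in $[1/48,1/2]$.

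**Question 2.** For fixed $m\ge3$, is $\chi(m,n,p)=O(2^pn^{m-1})$ uniformly in $p\le n$?
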